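# HOW MANY SAMPLING RATES DOES A MULTI-RATE SAMPLER NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multi-rate sampler divides time into $p$ blocks and chooses adaptively, for each block, among $Q$ sampling rates. Suppose it must recover every signal of Hölder regularity $t>1/2$, in Gaussian noise, with mean integrated squared error $n^{-2t/(2t+1)}$. How few observations can it take when the signal turns out to have regularity $s>t$? We treat dyadic rates, each used at most once per block, and $n^\delta\le p\le n^{1/(4t+2)}$. Up to logarithmic factors, the answer is the larger of $n^{t(2s+1)/\{s(2t+1)\}}$ and

$$n^{(4t+1)/(4t+2)}\,p^{-1/2+1/z_Q},\qquad z_Q=(4t+2)\Big(1+\frac1{4t}\Big)^{Q-2}-4t .$$

Thus two rates are enough when $s\le 2t$. When $s\ge4t$, every further rate saves a power of $n$, and order $\log\log n$ rates are necessary and sufficient to exhaust the savings. We also find the optimal exponents for online samplers and, when the blocks are somewhat longer, for samplers whose extra cost is proportional to the time for which the signal is rough.

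*Key words and phrases:* Adaptive sampling, assigned risk, Hölder space, minimax, online estimation, rate switching, signal detection.

## 1. Introduction

A recorder that is left unattended spends most of its life watching a signal in which nothing much happens. It would like to sample slowly at such times. However, the data it gathers are its only evidence that nothing is happening, and if it samples too slowly it will overlook the episodes it was installed to record. A guarantee of accuracy on rough signals therefore has a cost which is paid on smooth ones. We call this the idle cost.

Hall and Penev (2004) proposed switching between two sampling rates according to the size of empirical wavelet coefficients. Hall, Kerkyacharian and Picard (2004), referred to below as HKP, gave a block-wise version of the method and studied it uniformly over two Hölder classes $\Lambda^s\subset\Lambda^t$. They noted that a practical device would offer only a few rates, and concentrated on two, on the ground that more rates often reveal nothing new. We ask what the least possible idle cost is, and how it depends on the number of rates.

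The dependence turns out to be strong. Roughness of a given total energy may be concentrated in a few blocks or spread thinly over many. To find the first kind, one must inspect many blocks, but need not look closely. To find the second, one must look closely, but a few blocks will do. Each rate is therefore useful against only a limited range of concentrations, and the rates together have to cover all of them. We show that this covering problem determines the idle cost, and we solve it. The intermediate rates of the resulting sampler serve for spot checks, made at random while the signal still appears smooth.

With two rates, the idle cost matches that of an experimenter who knows the signal to be in $\Lambda^s$ only when $s\le 2t$. This restriction is familiar. Efromovich (1995) found it for sequential estimation with assigned risk, and it also governs adaptive confidence balls (Cai and Low (2006), Robins and van der Vaart (2006)). Its source is the minimax rate of testing; see Ingster and Suslina (2003). Our results show that a third rate breaks the restriction, and measure exactly, in the exponent, what each later rate adds. They also show that the uniform risk bound stated by HKP needs correction; see Section 3.1.

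Several of our tools come from elsewhere. Balancing many shallow inspections against a few deep ones is Levin's work investment strategy, described by Goldreich (2014), which ordinarily uses logarithmically many depths. Diakonikolas and Kane (2016) give optimal tests for collections of distributions when the depths are unrestricted. For coins drawn from a two-point mixture, Jamieson, Haas and Recht (2016) give lower bounds for procedures that use one fixed depth; the two terms in our inequality (4.4) correspond to the two terms in their bound. A recent preprint, *Replication counts for estimating a distribution of means*, studies designs with a bounded number of distinct record lengths in a different estimation problem. Adaptive design for regression with a fixed total budget is treated by Castro, Willett and Nowak (2005) and Bull (2013). As far as we know, the dependence of the cost of a nonparametric risk guarantee on the number of sampling rates has not been determined before.

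## 2. Models and Methodology

### 2.1. Models for data and sampling

Fix $1/2<t<s$ and $\gamma,\sigma>0$, all regarded as known, and put $d=\lfloor s\rfloor$. For $r\in\{s,t\}$, let $\Lambda^r$ be the set of functions $g$ on $[0,1]$ such that $|g|\le\gamma$ and, for every interval $\mathcal J\subseteq[0,1]$,

$$\inf_{f}\ \sup_{\mathcal J}|g-f|\le\gamma|\mathcal J|^r, \tag{2.1}$$

where $f$ ranges over polynomials of degree at most $d$. This is a ball in the Hölder space $B_{r\infty\infty}$, for one of its equivalent norms, and $\Lambda^s\subset\Lambda^t$.

Let $p$ be a power of 2. The blocks are $\mathcal I_\ell=((\ell-1)/p,\ell/p]$ for $1\le\ell\le p$. A *$Q$-rate sampler* has a menu of rates $p\le v_1<\dots<v_Q$, which are powers of 2 fixed in advance. A visit to $\mathcal I_\ell$ at rate $v_q$ produces the $m_q=v_q/p$ observations

$$Y_u=g(u)+e_u,\qquad u\in\mathcal I_\ell\cap v_q^{-1}\mathbb Z,$$

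with fresh independent $\mathrm N(0,\sigma^2)$ errors. The sampler chooses its visits one at a time, using the data so far and auxiliary randomisation. It eventually stops, having taken $N$ observations, and returns an estimator $\hat g$.

Blocks may be visited in any order, or not at all, but at most once at each rate. Without this condition, repeated visits could imitate rates that are not on the menu. Resampling a block at the fast rate after seeing its slow-rate data, as HKP do, is allowed. A sampler is *online* if it moves from left to right and visits each block at most once.

### 2.2. Accuracy and cost

Put $\varepsilon=n^{-t/(2t+1)}$, so that $\varepsilon^2$ is the minimax rate over $\Lambda^t$ for $n$ equally spaced observations. A sampler is *accurate* if

$$\sup_{g\in\Lambda^t}E_g\int_0^1(\hat g-g)^2\le\varepsilon^2 .$$

Its *idle cost* is $\sup_{g\in\Lambda^s}E_gN$. Let $M_Q$ be the infimum of the idle cost over all accurate $Q$-rate samplers, with all menus. Let $M_Q^{\rm on}$ be the same infimum over online samplers.

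One may ask for more, namely that short episodes of roughness be cheap. Call a block *quiet* if (2.1) holds with $r=s$ for all its subintervals, and let $\rho(g)$ be the proportion of blocks that are not quiet. Given a constant $B$, let $M_Q^{\rm pr}$ be the infimum of those $M$ for which some accurate $Q$-rate sampler is *proportionate*, in the sense that

$$E_gN\le M+B\rho(g)\,n\quad\text{for all }g\in\Lambda^t. \tag{2.2}$$

The following notation is used throughout:

$$k=\log n,\qquad \kappa=\frac1{4t},\qquad H=\varepsilon^{-1/t},\qquad S=\varepsilon^{-1/s},\qquad R=\varepsilon^{-2}(H/p)^{1/2}.$$

Here $H$ and $S$ are the resolutions needed to approximate members of $\Lambda^t$ and $\Lambda^s$ to order $\varepsilon$. Note that $n=\varepsilon^{-2}H$ and $\kappa<1/2$. We assume that, for a fixed $\delta>0$,

$$n^\delta\le p\le H^{1/2}=n^{1/(4t+2)}. \tag{2.3}$$

Define

$$F(z)=\max\{1+(1+\kappa)z,\ 2+2\kappa z\}.$$

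The first term is the larger when $z\ge2$. Let $z_2=2$ and $y_2=1$, and put $z_{Q+1}=F(z_Q)$ and $y_{Q+1}=F(y_Q)$. Explicitly,

$$z_Q=(4t+2)(1+\kappa)^{Q-2}-4t,\qquad y_Q=(4t+2+2\kappa)(1+\kappa)^{Q-3}-4t,$$

the second formula holding for $Q\ge3$. The three costs will be compared with

$$\Phi_Q=\max\{\varepsilon^{-2}S,\ Rp^{1/z_Q}\},\qquad \Phi^{\rm on}_Q=\max\{\Phi_Q,\ np^{-1-2\kappa}\},\qquad \Phi^{\rm pr}_Q=\max\{\varepsilon^{-2}S,\ Rp^{1/y_Q}\}.$$

### 2.3. Monitoring by spot checks

To motivate the construction, consider roughness of energy $\varepsilon^2$ occupying a proportion $\mu$ of the blocks. Its amplitude is $\varepsilon\mu^{-1/2}$, so in $\Lambda^t$ its frequency is at most of order $H\mu^{2\kappa}$. A chi-squared test needs about $R\mu^{1+\kappa}$ observations to see it in one affected block, and about $1/\mu$ blocks must be tried before one is affected. We assign each rate below the fastest to a range of values of $\mu$.

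Let $\Phi$ be one of the three targets above. We define $L\ge1$ and $1/p=\mu_1<\dots<\mu_Q=1$, and call each level $q<Q$ either *single* or *pooled*.

* For $\Phi_Q$ and $\Phi_Q^{\rm on}$, take $L=p^{1/z_Q}$ and $\mu_q=L^{-z_{Q+1-q}}$ for $q<Q$. Level $Q-1$ is pooled, and the others are single.
* For $\Phi_Q^{\rm pr}$, take $L=p^{1/y_Q}$ and $\mu_q=L^{-y_{Q+1-q}}$ for $q<Q$. Level $Q-2$ is pooled if $Q\ge3$, and the others are single.

In all cases $\Phi\ge RL$, $\mu_q\le1/L$ for $q<Q$, and

$$\mu_q=\mu_{q+1}^{1+\kappa}/L\ \text{ at single levels},\qquad \mu_q=\mu_{q+1}^{2\kappa}/L^2\ \text{ at the pooled level}. \tag{2.4}$$

Write $\lceil x\rceil_2$ for the least power of 2 not less than $x$. Take $v_Q=\lceil n\rceil_2$. For $q<Q$, with $A$ a large constant, put

$$v_q=\big\lceil Ak\max(\Phi,\ pRL\mu_q)\big\rceil_2,\qquad K_q=\min(p,\ 24k/\mu_q),$$

$$W_q=\lceil H\mu_{q+1}^{2\kappa}\rceil_2,\qquad b_q=\gamma\varepsilon\mu_{q+1}^{-1/2}.$$

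By (2.3), $v_q=o(n)$ for $q<Q$. If some of these rates coincide, the menu is completed with unused ones.

Let $\zeta_{\ell q}$, for $\ell\le p$ and $q<Q$, be independent Bernoulli variables with means $K_q/p$. Note that $\zeta_{\ell1}=1$. The sampler moves from left to right, visiting $\mathcal I_\ell$ at the highest rate $v_q$ for which $\zeta_{\ell q}=1$. Since the grids are nested, this visit supplies data on all slower grids too.

For $W$ a power of 2, let $V_W$ be the space of functions that are polynomials of degree at most $d$ on each cell $((j-1)/W,j/W]$. Put $\bar H=\lceil H\rceil_2$, $\bar S=\lceil S\rceil_2$ and $T=\max(\bar S,p)$. On a given set of grid points, let $\|\cdot\|$ be the Euclidean norm and $P_W$ the orthogonal projection onto the restriction of $V_W$. For an orthogonal projection $\Pi$, define

$$Z(\Pi)=\|\Pi Y\|^2-\sigma^2\operatorname{rank}\Pi .$$

On the $v_q$-grid in $\mathcal I_\ell$, let $\Pi_{\ell q}=P_{\max(W_q,T)}-P_T$. On the $v_1$-grid in $(0,\ell/p]$, let $\Pi_{\ell0}=P_T-P_{\bar S}$. Write $Z_{\ell q}=Z(\Pi_{\ell q})$ for $0\le q<Q$. An *alarm* sounds at block $\ell$ if any of the following holds:

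$$\zeta_{\ell q}=1\ \text{ and }\ Z_{\ell q}>5m_qb_q^2\quad\text{at a single level }q; \tag{2.5}$$

$$\sum_{i\le\ell}\zeta_{iq}Z_{iq}>5K_qm_q\gamma^2\varepsilon^2\quad\text{at the pooled level }q; \tag{2.6}$$

$$Z_{\ell0}>5v_1\gamma^2\varepsilon^2. \tag{2.7}$$

Test (2.7) watches for roughness on scales longer than a block. It is omitted when the target is $\Phi_Q^{\rm pr}$. Let $\tau$ be the first block at which an alarm sounds, with $\tau=p+1$ if there is none.

### 2.4. Multi-rate estimators

The three samplers differ in their response to the alarm. All fits are by least squares, and the final estimator is truncated to $[-\gamma,\gamma]$. "Slow data" means the $v_1$-grid data from first visits.

*Basic sampler.* Visit every block $\ell\ge\tau$ at rate $v_Q$, and fit $V_{\bar H}$ there. On $(0,(\tau-1)/p]$, fit $V_{\bar S}$ to the slow data.

*Online sampler.* Proceed in the same way, but do not revisit $\mathcal I_\tau$. On that block, fit $V_W$ to the slow data, with $W=\lceil Hp^{-2\kappa}\rceil_2$.

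*Proportionate sampler.* Visit every block $\ell\ge\tau$ at rate $v_{Q-1}$, unless this has been done already, and compute $Z_{\ell,Q-1}$ from that visit. If it exceeds $5m_{Q-1}b_{Q-1}^2$, visit the block at rate $v_Q$ and fit $V_{\bar H}$. On every other block, including those before $\tau$, fit $V_T$ to the slow data.

## 3. Theoretical Properties

### 3.1. Main results, and discussion

Positive constants $c,C,C_1,\dots$ depend only on $s,t,\gamma,\sigma,\delta$, except that in connection with Theorem 2 they may also depend on $Q$ and $B$. All statements are for $n$ larger than such a constant.

**Theorem 1.** *Let $1/2<t<s$, and assume (2.3). Then, for all $Q\ge2$,*

$$\frac{c\,\Phi_Q}{\log n}\le M_Q\le C\,\Phi_Q(\log n)^3,\qquad \frac{c\,\Phi^{\rm on}_Q}{\log n}\le M^{\rm on}_Q\le C\,\Phi^{\rm on}_Q(\log n)^3 .$$

*Moreover, every accurate $Q$-rate sampler takes on average at least $cRp^{1/z_Q}/\log n$ observations when $g=0$.*

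**Theorem 2.** *Let $1/2<t<s$, fix $Q\ge2$, and assume $n^\delta\le p\le\{H/(\log n)^2\}^{1/3}$. If the constant $B$ in (2.2) is sufficiently large, then*

$$\frac{c\,\Phi^{\rm pr}_Q}{\log n}\le M^{\rm pr}_Q\le C\,\Phi^{\rm pr}_Q(\log n)^2 .$$

The constants in Theorem 1 do not depend on $Q$, so the number of rates may grow with $n$.

**Corollary.** *Assume (2.3) and $S\le(H/p)^{1/2}$; the latter holds whenever $s\ge4t$. Then, for each fixed $Q$, the ratio $M_{Q+1}/M_Q$ is bounded by a negative power of $n$. For all $Q$ we have $M_Q\ge cR/\log n$, and the least $Q$ for which $M_Q\le R(\log n)^4$ is*

$$\{1+o(1)\}\,\frac{\log\log n}{\log\{1+1/(4t)\}} .$$

To derive the corollary, note that here $\Phi_Q=Rp^{1/z_Q}$ and that $z_Q$ is strictly increasing. By Theorem 1, the bound $M_Q\le Rk^4$ holds if $z_Q\ge k$, and it forces $z_Q\ge ck/\log k$. Finally, $\log z_Q=Q\log(1+\kappa)+O(1)$.

We ignore logarithmic factors in the rest of this discussion. The term $\varepsilon^{-2}S$ is the sample size needed by an oracle who knows that $g\in\Lambda^s$. The term $Rp^{1/z_Q}$ is the cost of checking for roughness. For $Q=2$ it equals $\varepsilon^{-2-1/(2t)}$, whatever the value of $p$, and this is the classical sample size for testing over $\Lambda^t$ with a uniform design. If $p=H^\beta$, the oracle's cost is attainable with $Q$ rates exactly when

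$$s\le\frac{2t}{1-\beta(1-2/z_Q)} .$$

For example, take $t=1$, $s=4$ and $p=n^{1/6}$. The oracle needs $n^{3/4}$ observations, and $M_Q$ and $M_Q^{\rm on}$ both have the following exponents.

| Number of rates | 2 | 3 | 4 | 5 | $Q\to\infty$ |
|---|---|---|---|---|---|
| Exponent of $n$ | 0.833 | 0.798 | 0.781 | 0.772 | 0.750 |

The extra term $np^{-1-2\kappa}$ for online samplers arises because the first rough block must be reconstructed from data requested before it was seen. Additional rates do not reduce it. As for proportionality, $z_{Q-1}<y_Q<z_Q$ for $Q\ge3$, so one additional rate is enough to pay for it. With only two rates, a proportionate sampler has idle cost at least $\varepsilon^{-2}(Hp)^{1/2}$.

Formula (3.4) of HKP asserts that their two-rate rule is accurate over $\Lambda^t$, up to logarithms, with a slow rate of order $\varepsilon^{-2}S$. For $s>2t$ this is incompatible with our Theorem 1. The difficulty is in the last sentence of their Section 4.3, where a function whose wavelet coefficients lie below the switching threshold is treated as a member of $\Lambda^s$. That threshold does not decrease with the resolution level, so the inference is not valid.

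To see the effect, let $v$ be their slow rate. Choose a level containing order $v^{1/(2t+1)}$ wavelets, and give each interior wavelet at that level the coefficient $cv^{-1/2}$. The resulting signal lies in $\Lambda^t$, and its coefficients are of smaller order than both the switching threshold and the slow-grid denoising threshold. By their (3.10), the probability of a switch tends to zero, and each coefficient is deleted with probability tending to one. The risk is thus at least of order $v^{-2t/(2t+1)}$, whereas their (3.9) gives $(v^{-1}\log v)^{2s/(2s+1)}$. The case $Q=2$ of Theorem 2 provides, for its range of block lengths, a guarantee of the kind they sought at nearly the least possible cost.

We have not tried to optimise the logarithmic factors. Nor do we determine the exponents for blocks shorter than those allowed in the theorems.

### 3.2. Performance of the monitor

Let $\mathcal E$ be a union of blocks, sampled at a rate $v\ge\varepsilon^{-2}$. Each cell of $V_{\bar H}$ contains at least $H^{2t-1}/2$ grid points, and this number tends to infinity. Riemann sums for $f^2$ converge uniformly on the unit sphere of the polynomials of degree at most $d$. Hence

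$$\tfrac12\int_{\mathcal E}f^2\le v^{-1}\|f\|^2\le2\int_{\mathcal E}f^2\qquad\text{for all }f\in V_{\bar H}. \tag{3.1}$$

**Lemma 1.** *If $g\in\Lambda^t$, $W\le\bar H$, and $\hat g$ is the least squares fit from $V_W$ on $\mathcal E$, then*

$$\int_{\mathcal E}(\hat g-g)^2\le C\big\{|\mathcal E|\varepsilon^2+v^{-1}\|g-P_Wg\|^2+v^{-1}\|P_We\|^2\big\},$$

$$v^{-1}\|g-P_Wg\|^2\le C\Big\{|\mathcal E|\varepsilon^2+\inf_{f\in V_W}\int_{\mathcal E}(g-f)^2\Big\}.$$

To prove the lemma, use (2.1) to choose $f_0\in V_{\bar H}$ with $|g-f_0|\le\gamma\varepsilon$. On the grid,

$$\hat g-f_0=P_We-(g-P_Wg)+(g-f_0),$$

and the first bound follows on applying (3.1) to $\hat g-f_0$. For the second, use $\|g-P_Wg\|\le\|g-f_0\|+\|f_0-f\|$ and apply (3.1) to $f_0-f$.

For the samplers of Section 2.4, imagine that three independent copies of the errors are generated in advance on the finest grid, and that the $j$th visit to a block reads the $j$th copy. Every statistic is then defined whether or not it is actually computed. Measure the roughness of block $\ell$ by

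$$a_\ell^2=\inf_{f\in V_T}\ p\int_{\mathcal I_\ell}(g-f)^2 .$$

**Proposition 1.** *Assume (2.3) and $Q\le k$, and let $A$ be sufficiently large. For each $g\in\Lambda^t$ there is an event $\mathcal G$, of probability at least $1-n^{-2}$, on which the following hold.*

*(i) At a single level $q$, and for each copy of the errors, $Z_{\ell q}\le5m_qb_q^2$ if $\mathcal I_\ell$ is quiet, and $Z_{\ell q}>5m_qb_q^2$ if $a_\ell\ge10b_q$.*

*(ii) If all blocks are quiet, neither (2.5) nor (2.6) ever holds. If $g\in\Lambda^s$, nor does (2.7).*

*(iii) We have $p^{-1}\sum_{\ell<\tau}a_\ell^2\le100\gamma^2Q\varepsilon^2$. If (2.7) is in use and $\tau>1$, then $\|\Pi_{\tau-1,0}\,g\|^2\le12v_1\gamma^2\varepsilon^2$.*

*(iv) Each projection $P$ used in a fit satisfies $\|Pe\|^2\le\sigma^2(D+24kD^{1/2})$, where $D$ is its rank.*

### 3.3. Constraints on the menu of rates

The next three results concern arbitrary accurate samplers, and assume (2.3). The first is an application of Assouad's method, whose validity under adaptive sampling is well known.

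**Proposition 2.** *An accurate sampler has $v_Q\ge cn$, and idle cost at least $c\varepsilon^{-2}S$. If it is online, then $E_0N\ge cnp^{-1-2\kappa}$.*

The second is the main step in the lower bounds. It says that a sampler which is cheap at $g=0$ cannot have large gaps in its menu.

**Proposition 3.** *There are constants $C_1,C_2$ with the following property. Suppose an accurate sampler has $E_0N\le M$, and put*

$$x_q=\frac{m_q}{C_1M},\qquad L=\frac{C_2kM}{R},\qquad \Gamma(\mu)=\min\Big\{\frac{\mu^{1+\kappa}}L,\ \frac{\mu^{2\kappa}}{L^2}\Big\}.$$

*Then $L\ge1$, and for every $\mu\in[1/p,1]$ some $x_q$ lies in $[\Gamma(\mu),\mu]$.*

The two terms in $\Gamma$ are those in (2.4), which is why the upper and lower bounds agree.

**Proposition 4.** *If an accurate sampler with $Q\ge2$ satisfies (2.2), then $M\ge cn$ or $m_{Q-1}\ge cR$, where $c$ may depend on $B$.*

## 4. Proofs of Propositions and Theorems

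### 4.1. Proof of Proposition 1

If $X$ is noncentral chi-squared with $D$ degrees of freedom and noncentrality $\lambda$, then

$$|X-D-\lambda|\le2\{(D+2\lambda)x\}^{1/2}+2x$$

with probability at least $1-2e^{-x}$ (Birgé (2001), Lemma 8.1). Take $x=3k$ and use $2(2\lambda x)^{1/2}\le\lambda/2+4x$. For any fixed projection $\Pi$, with $\nu=\|\Pi g\|^2$, we obtain

$$|Z(\Pi)-\nu|\le\tfrac12\nu+24\sigma^2k(\operatorname{rank}\Pi)^{1/2} \tag{4.1}$$

with probability at least $1-2n^{-3}$. Conditionally on the $\zeta$'s, this applies also to the sums in (2.6). Applied to the errors alone, it gives the inequality in (iv).

Put $b_0=\infty$, and for $1\le q<Q$ let

$$\mathcal C_q=\{\ell:10b_q\le a_\ell<10b_{q-1}\}.$$

Let $\ell_q$ be the least $\ell$, if there is one, such that $p^{-1}\sum_{i\le\ell,\,i\in\mathcal C_q}a_i^2\ge100\gamma^2\varepsilon^2$. This index is not random. When it exists, we claim that

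$$\sum_{i\le\ell_q,\ i\in\mathcal C_q}\zeta_{iq}a_i^2\ge50\gamma^2\varepsilon^2K_q \tag{4.2}$$

with probability at least $1-n^{-3}$. The mean of the left side is at least twice the right side, so the claim is trivial if $K_q=p$. Otherwise $q\ge2$, and each summand is at most $100\gamma^2\varepsilon^2/\mu_q$. Chernoff's inequality then bounds the failure probability by $\exp(-K_q\mu_q/8)=n^{-3}$. Similarly, since $K_q\ge24k$, we have $\sum_\ell\zeta_{\ell q}\le2K_q$ with probability at least $1-n^{-3}$.

Let $\mathcal G$ be the event that all these inequalities hold, for all the test statistics and all the fits that might be used. There are $O(Qp)$ of them, so $P(\mathcal G)\ge1-n^{-2}$. We work on $\mathcal G$ from now on.

We first bound the last term in (4.1), which we call the margin. For $q\ge1$,

$$(\operatorname{rank}\Pi_{\ell q})^{1/2}\le\{(d+1)W_q/p\}^{1/2}\le CR\varepsilon^2\mu_{q+1}^\kappa .$$

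The rank belonging to a sum in (2.6) is at most $2K_q$ times the rank for one block. Also $(\operatorname{rank}\Pi_{\ell0})^{1/2}\le Cp^{1/2}\le CR\varepsilon^2$, by (2.3). These constants do not depend on $A$. On the other hand, $m_q\ge AkRL\mu_q$ and $K_q\ge1/\mu_q$, so (2.4) gives

$$m_qb_q^2\ge A\gamma^2kR\varepsilon^2\mu_{q+1}^\kappa\quad\text{at single levels},$$

$$K_qm_q\gamma^2\varepsilon^2\ge A\gamma^2kR\varepsilon^2\mu_{q+1}^\kappa K_q^{1/2}\quad\text{at the pooled level}.$$

Moreover $v_1\ge AkR$. Hence, for large $A$, the margin in each of (2.5)–(2.7) is at most one fifth of the corresponding threshold.

Next we bound $\nu_{\ell q}=\|\Pi_{\ell q}g\|^2$. On a quiet block, $g$ is uniformly within $\gamma T^{-s}\le\gamma\varepsilon$ of $V_T$. Therefore $\nu_{\ell q}\le m_q\gamma^2\varepsilon^2\le m_qb_q^2$ for $q\ge1$. Likewise $\nu_{\ell0}\le v_1\gamma^2\varepsilon^2$ if $g\in\Lambda^s$. In these cases (4.1) shows that the statistics in (2.5), (2.6) and (2.7) are at most $1/2$, $4/5$ and $1/2$ of their thresholds, respectively. This proves (ii) and the first half of (i).

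Suppose instead that $a_\ell\ge10b_q$. There is an $f\in V_{W_q}$ with $|g-f|\le\gamma W_q^{-t}\le b_q\le a_\ell/10$. In particular $W_q>T$. The quantity $\|\Pi_{\ell q}f\|$ is the distance on the grid from $f$ to $V_T$, and by (3.1) it is at least $0.9\,a_\ell(m_q/2)^{1/2}$. Consequently

$$\nu_{\ell q}\ge(0.9/\sqrt2-0.1)^2\,m_qa_\ell^2\ge m_qa_\ell^2/4. \tag{4.3}$$

At a single level, (4.1) now gives $Z_{\ell q}\ge(12.5-1)m_qb_q^2$, which completes (i).

To prove (iii), we show that $\tau\le\ell_q$ whenever $\ell_q$ exists. At a single level, (4.2) implies that $\zeta_{iq}=1$ for some $i\le\ell_q$ in $\mathcal C_q$, and (i) applies. At the pooled level, (4.2) and (4.3) give

$$\sum_{i\le\ell_q}\zeta_{iq}\nu_{iq}\ge12.5\,K_qm_q\gamma^2\varepsilon^2 .$$

So the sum in (2.6), at $\ell=\ell_q$, is at least $(6.25-1)K_qm_q\gamma^2\varepsilon^2$, which exceeds the threshold.

It follows that each of the $Q-1$ classes contributes at most $100\gamma^2\varepsilon^2$ to $p^{-1}\sum_{\ell<\tau}a_\ell^2$. Blocks in no class have $a_\ell<10\gamma\varepsilon$, and contribute at most the same amount. The last assertion of (iii) follows from (4.1), because (2.7) does not hold at $\tau-1$. ∎

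### 4.2. Proof of the upper bounds

We first suppose $Q\le k$, and show that each sampler has risk at most $CQ\varepsilon^2$. Truncation cannot increase the loss, and bounds it by $4\gamma^2$. So it suffices to work on $\mathcal G$, where we use Lemma 1 and Proposition 1.

On a block fitted at rate $v_Q$, the rank is $(d+1)\bar H/p\ge k^2$. The loss there is at most $C\{\varepsilon^2/p+H/(pn)\}\le C\varepsilon^2/p$.

For the fit of $V_{\bar S}$ on $(0,(\tau-1)/p]$, part (iii) and the second bound of Lemma 1 give

$$\|g-P_{\bar S}g\|^2=\|g-P_Tg\|^2+\|\Pi_{\tau-1,0}\,g\|^2\le CQv_1\varepsilon^2 .$$

The stochastic term in Lemma 1 is at most $CkS/v_1\le C\varepsilon^2$. This deals with the basic sampler.

For the online sampler, only $\mathcal I_\tau$ remains. With $W=\lceil Hp^{-2\kappa}\rceil_2$, the loss there is at most

$$C\Big(\frac{\varepsilon^2}p+\frac{W^{-2t}}p+\frac{kW}{pv_1}\Big)\le C\varepsilon^2,$$

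because $W^{-2t}\le p\varepsilon^2$ and $v_1\ge Aknp^{-1-2\kappa}$.

For the proportionate sampler, level $Q-1$ is single and $b_{Q-1}=\gamma\varepsilon$. By (i), a block $\ell\ge\tau$ that is not visited at rate $v_Q$ has $a_\ell<10\gamma\varepsilon$. Together with (iii), this bounds the total loss from the fits of $V_T$ by $C(Q\varepsilon^2+kT/v_1)$. In Theorem 2 we have $p^3\le H$, so $R\ge\varepsilon^{-2}p$ and $kT/v_1\le C\varepsilon^2$.

We turn to cost. The expected number of observations used in monitoring is at most

$$\sum_{q<Q}K_qm_q\le2AkQ\max(\Phi,\ 24kRL)\le CQk^2\Phi .$$

At most $4n$ observations are taken in response to an alarm, so those taken off $\mathcal G$ contribute $o(1)$ to the expectation. If $g\in\Lambda^s$, there is no alarm on $\mathcal G$, and the idle cost is at most $CQk^2\Phi$.

The proportionate sampler has no alarm on $\mathcal G$ if $\rho(g)=0$. Otherwise $\rho(g)\ge1/p$, and by (i) its response on $\mathcal G$ costs at most $v_{Q-1}+\rho(g)v_Q$. The condition $k^2p^3\le H$ means that $kpR\le n/p$. Therefore

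$$v_{Q-1}\le2Ak(\Phi+pR)\le Ck\Phi+C\rho(g)n,$$

and $E_gN\le CQk^2\Phi+C\rho(g)n$.

To reduce the risk from $CQ\varepsilon^2$ to $\varepsilon^2$, apply the construction with the same $p$ and with $n$ replaced by $(CQ)^2n$. The conditions on $p$ still hold, with $\delta/2$ in place of $\delta$, and $\Phi$ increases by a factor of at most $(CQ)^2$. This proves the upper bound in Theorem 2. In Theorem 1 it gives the bound $CQ^3k^2\Phi$.

Finally, let $Q_0=O(\log k)$ be the least index for which $z_{Q_0}\ge k$. If $Q\le Q_0$, then $Q^3\le Ck$. If $Q>Q_0$, use only $Q_0$ rates, which increases the target by a factor of at most $p^{1/k}\le e$. ∎

### 4.3. Proof of Proposition 2

Fix a nonzero smooth function $\varphi$ that vanishes outside $(0,1)$, with $|\varphi|\le\min(1,\gamma)$ and $|\varphi^{(d+1)}|\le\gamma$. Put $\omega^2=\int\varphi^2$. For $r\in\{s,t\}$, $W$ a power of 2 and $\theta\in\{-1,0,1\}^W$, the function

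$$g_\theta(u)=W^{-r}\sum_{j=1}^W\theta_j\,\varphi(Wu-j+1)$$

belongs to $\Lambda^r$. To check (2.1), use the zero polynomial if $|\mathcal J|\ge1/W$, and a Taylor polynomial otherwise.

Let $\theta_j=\pm1$ on a set of $J$ cells, and $\theta_j=0$ elsewhere. Suppose that, for all such $\theta$, the expected number of observations in these cells is at most $\sigma^2JW^{2r}/4$. By the chain rule, changing the sign of $\theta_j$ produces a Kullback–Leibler divergence of at most $2\sigma^{-2}W^{-2r}$ times the expected number of observations in cell $j$. The average divergence over $\theta$ and $j$ is thus at most $1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$ as well.

Estimate each sign by the choice closer to $\hat g$ on its cell. The average error probability is at least $1/4$, and each error entails a loss of at least $\omega^2W^{-2r-1}$. Hence the maximum risk is at least $\omega^2JW^{-2r-1}/4$.

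First take $J=W$, with $W$ the largest power of 2 for which this bound exceeds $\varepsilon^2$. For an accurate sampler the supposition must fail, so $E_{g_\theta}N\ge c\varepsilon^{-2-1/r}$ for some $\theta$. With $r=s$, this is the bound on the idle cost. With $r=t$, it gives $v_Q\ge cn$, since $N\le\sum_qv_q<2v_Q$.

For an online sampler, choose a block that receives on average at most $p^{-1}E_0N$ observations when $g=0$. Take $r=t$, and use the $J=W/p$ cells of this block, where $W$ is the largest power of 2 with $\omega^2W^{-2t}/(4p)>\varepsilon^2$. Then $W\asymp Hp^{-2\kappa}$, and $W\ge p$ by (2.3). Each $g_\theta$ vanishes on the earlier blocks, so the rate chosen for this block has the same distribution as under $g=0$. Accuracy therefore requires $E_0N>\sigma^2W^{2t+1}/4\ge cnp^{-1-2\kappa}$. ∎

### 4.4. Proof of Proposition 3

*Step 1: a family of priors.* Take $r=t$ in the definition of $g_\theta$, and put

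$$\alpha^2=\omega^2W^{-2t},\qquad \mu=100\varepsilon^2/\alpha^2 .$$

Call $\mu$ admissible if it arises in this way from a power $W$ of 2, and $16/p\le\mu\le1/2$. Then $W\asymp H\mu^{2\kappa}$, and $W\ge p$ by (2.3). Every number in $[1/p,1]$ is within a bounded factor of an admissible value.

Declare the blocks *active* independently, each with probability $\mu$. Let the $\theta_j$ be independent random signs in active blocks, and zero elsewhere. The mean square of the signal on an active block is $\alpha^2$. Write $P_\mu$ for the resulting law of the experiment, and $P_0$ for the law when $g=0$.

By Chebyshev's inequality, at least $\mu p/2$ blocks are active with probability at least $3/4$, and then $\int g^2\ge50\varepsilon^2$. By Markov's inequality, the loss is at most $10\varepsilon^2$ with probability at least $0.9$ under either law. So the event $\int\hat g^2\le10\varepsilon^2$ has probability at least $0.9$ under $P_0$, and at most $0.35$ under $P_\mu$. Pinsker's inequality gives

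$$\mathrm{KL}(P_0\,\|\,P_\mu)\ge2(0.55)^2>0.6 .$$

*Step 2: the likelihood ratio for one block.* Generate in advance the data for every possible visit. Let $1+X_{\ell q}$ be the likelihood ratio, for "active" against "zero", of the data from $\mathcal I_\ell$ at rates $v_1,\dots,v_q$. Put $X_{\ell0}=0$.

A grid of rate $v\ge W$ has $v/W$ points in each cell. A slower grid meets only endpoints of cells, where the signal vanishes. Hence, for these $q$ grids together, the sum of $g^2/\sigma^2$ over the points of an active cell is a number $\lambda_q\le2\sigma^{-2}W^{-2t-1}v_q$. Averaging over the signs, we obtain

$$E_0X_{\ell q}^2=(\cosh\lambda_q)^{W/p}-1\le e^{\chi_q^2/2}-1,\qquad\text{where}\quad \chi_q=\lambda_q(W/p)^{1/2}\le\frac{Cm_q}{R\mu^{1+\kappa}} .$$

We need higher moments too, because the sampler may choose where to look closely on the basis of slower data. Nelson's (1973) inequality states that, for standard Gaussian measure and $h\ge2$, the Ornstein–Uhlenbeck operator with correlation $(h-1)^{-1/2}$ is a contraction from $L^2$ to $L^h$. This operator sends the likelihood ratio of a mean shift to that of the same shift multiplied by $(h-1)^{-1/2}$. Applying it to the centred likelihood ratio for the signal multiplied by $(h-1)^{1/2}$, we find that

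$$(E_0|X_{\ell q}|^h)^{2/h}\le e^{h^2\chi_q^2/2}-1\le h^2\chi_q^2\qquad\text{if }h\chi_q\le1 .$$

Take $h=\log_2n$, and define $\eta_q=C_3km_q/(R\mu^{1+\kappa})$, with $C_3$ so large that $h\chi_q\le\eta_q$. For $j=1,2$ we have $|x|^j\le(2\eta_q)^j+|x|^h(2\eta_q)^{j-h}$. Thus, whenever $\eta_q\le1$, every event $\mathcal A$ satisfies

$$E_0\{|X_{\ell q}|^jI(\mathcal A)\}\le(2\eta_q)^j\{P_0(\mathcal A)+n^{-1}\}.$$

*Step 3: the information gathered by the sampler.* Let $i_\ell$ be the index of the highest rate used on $\mathcal I_\ell$, with $i_\ell=0$ if the block is never visited. When the sampler stops, reveal its auxiliary randomisation and all data from each $\mathcal I_\ell$ at rates with indices up to $i_\ell$. This can only increase the divergence. For a fixed signal, the likelihood ratio of the enlarged record is the product of the Gaussian ratios for the data it contains. Since the blocks are independent under the prior,

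$$\mathrm{KL}(P_0\,\|\,P_\mu)\le\sum_\ell E_0\{-\log(1+\mu X_{\ell,i_\ell})\}.$$

Let $\mathcal F_{\ell i}$ be generated by the auxiliary randomisation, all potential data from the other blocks, and the data from $\mathcal I_\ell$ at rates $v_1,\dots,v_i$. Under $P_0$, the sequence $(X_{\ell i})_i$ is a martingale for this filtration. Furthermore $i_\ell$ is a stopping time, because $\mathcal F_{\ell i}$ allows us to run the sampler until it either stops or asks for a rate above $v_i$ on $\mathcal I_\ell$.

Let $q$ be the largest index with $\eta_q\le1$, or $q=0$ if there is none. Optional stopping at $\min(i_\ell,q)$, followed by Step 2, gives

$$-E_0\{X_{\ell,i_\ell}I(i_\ell\le q)\}=E_0\{X_{\ell q}I(i_\ell>q)\}\le2\{P_0(i_\ell>q)+n^{-1}\}.$$

For $x\ge-1$ and $\mu\le1/2$, the quantity $-\log(1+\mu x)$ is at most $2\mu$, and also at most $-\mu x+\mu^2x^2$. Use the first bound when $i_\ell>q$, and the second otherwise. With Step 2, this yields

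$$E_0\{-\log(1+\mu X_{\ell,i_\ell})\}\le4\mu P_0(i_\ell>q)+4\mu^2\sum_{i=1}^q\eta_i^2P_0(i_\ell=i)+Cn^{-1}.$$

The remainder is uniform in $Q$, since the $\eta_i$ at least double at each step.

Now $\sum_\ell\sum_im_iP_0(i_\ell=i)\le M$, and $\eta_i^2/m_i$ increases with $i$. Summing over blocks and using Step 1, we conclude that

$$0.6\le\frac{4\mu M}{m_{q+1}}+\frac{4\mu^2\eta_q^2M}{m_q}+\frac{Cp}n. \tag{4.4}$$

The first term is absent if $q=Q$, and the second if $q=0$.

*Step 4: conclusion.* One of the first two terms in (4.4) is at least $1/4$. By the definition of $q$, either

$$\frac{R\mu^{1+\kappa}}{C_3k}<m_{q+1}\le16\mu M\qquad\text{or}\qquad\frac{R^2\mu^{2\kappa}}{16C_3^2k^2M}\le m_q\le\frac{R\mu^{1+\kappa}}{C_3k}.$$

For the largest admissible $\mu$, either alternative implies $M\ge cR/k$. Hence, for every admissible $\mu$, the upper limit in the second alternative is at most $C\mu M$. In both cases, therefore, some $m_i$ satisfies

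$$c\min\Big\{\frac{R\mu^{1+\kappa}}k,\ \frac{R^2\mu^{2\kappa}}{k^2M}\Big\}\le m_i\le C_1\mu M .$$

After a change of constants, this holds for all $\mu\in[1/p,1]$. Divide by $C_1M$, and take $C_2$ sufficiently large. ∎

### 4.5. Proof of Proposition 4

By Proposition 2, $v_Q\ge c_1n$ for some $c_1>0$. Suppose $M\le c_1n/16$. Use the prior of Section 4.4, with an admissible $\mu$ that is bounded away from zero and satisfies $B\mu\le c_1/16$. Inactive blocks are quiet, so (2.2) gives $E_\mu N\le c_1n/8$. It follows that

$$p^{-1}\sum_\ell P_\mu(i_\ell=Q)\le1/8 .$$

Let $P^0_\ell$ and $P^1_\ell$ denote $P_\mu$ conditioned on $\mathcal I_\ell$ being inactive and active, respectively. Note that $P_\ell^0\le2P_\mu$. Let $\mathcal B_\ell$ be the event $p\int_{\mathcal I_\ell}\hat g^2<\alpha^2/4$. By accuracy,

$$\frac{\alpha^2}{4p}\sum_\ell\big\{(1-\mu)P_\ell^0(\mathcal B_\ell^c)+\mu P_\ell^1(\mathcal B_\ell)\big\}\le\varepsilon^2=\frac{\mu\alpha^2}{100}.$$

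So the averages over $\ell$ of $P^0_\ell(\mathcal B_\ell^c)$ and of $P^1_\ell(\mathcal B_\ell)$ are each at most $0.04$. Put $\mathcal A_\ell=\mathcal B_\ell\cap\{i_\ell<Q\}$. Then, for some $\ell$,

$$P^0_\ell(\mathcal A_\ell)-P^1_\ell(\mathcal A_\ell)\ge1-0.25-0.08>1/2 .$$

The event $\mathcal A_\ell$ belongs to $\mathcal F_{\ell,Q-1}$, on which $dP^1_\ell/dP^0_\ell=1+X_{\ell,Q-1}$. This ratio has the same distribution under $P_\ell^0$ as under $P_0$. Hence $E_0|X_{\ell,Q-1}|\ge1$. The second moment bound in Step 2 of Section 4.4 now forces $\chi_{Q-1}\ge1$, and so $m_{Q-1}\ge cR$. ∎

### 4.6. Proof of the lower bounds

The terms $\varepsilon^{-2}S$ and $np^{-1-2\kappa}$ are supplied by Proposition 2. For Theorem 2, note that the number $M$ in (2.2) bounds the idle cost, since $\rho=0$ on $\Lambda^s$. In the notation of Proposition 3, it remains to show that $L^{z_Q}\ge p$ in Theorem 1, and that $L^{y_Q}\ge p$ or $M\ge cn$ in Theorem 2. The last alternative suffices because $\Phi_Q^{\rm pr}\le n$.

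Taking $\mu=1/p$ in Proposition 3 gives $x_1\le1/p$. If $x_q>1/p$, let $\mu$ increase to $\min(x_q,1)$ from below. The menu element supplied by the proposition has index less than $q$, so

$$x_{q-1}\ge\Gamma\{\min(x_q,1)\}. \tag{4.5}$$

The function $\Gamma$ is increasing, and $\Gamma(L^{-z})=L^{-F(z)}$ for $z\ge0$.

Suppose we know that $x_{Q-1}\ge L^{-w_2}$ for some $w_2>0$. Define $w_{j+1}=F(w_j)$, which gives an increasing sequence. If $L^{w_Q}<p$, then $L^{-w_j}>1/p$ for all $j\le Q$. Induction with (4.5) then shows that

$$x_{Q+1-j}\ge L^{-w_j}\qquad\text{for }2\le j\le Q .$$

The case $j=Q$ contradicts $x_1\le1/p$. Hence $L^{w_Q}\ge p$, and we need only justify the starting values $w_2=z_2=2$ and $w_2=y_2=1$.

For Theorem 1, there is nothing to prove if $L\ge p^{1/2}$, since $z_Q\ge2$. Otherwise, Proposition 2 and (2.3) give $m_Q\ge cR(H/p)^{1/2}\ge cRp^{1/2}$. So $x_Q\ge ckp^{1/2}/L>1$, and (4.5) yields $x_{Q-1}\ge\Gamma(1)=L^{-2}$. This argument uses only $E_0N\le M$, so it also proves the last assertion of the theorem.

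For Theorem 2, Proposition 4 shows that either $M\ge cn$ or $m_{Q-1}\ge cR$. In the second case $x_{Q-1}\ge ck/L\ge L^{-1}$, as required. ∎
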